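# The Price of Multi-Source Users in Human-in-the-loop Learning for Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation platform learns road conditions from trips, but it can steer only the users who have no other source of information. Let $\phi$ be their share, and let all other users see every report and route myopically. We determine how the price of anarchy (PoA) of the best mechanism depends on $\phi$, against a planner who routes everyone. Our model has non-atomic traffic on parallel paths whose latencies depend on the current load and on a hidden Markov state.

Suppose first that the state is constant or is a two-state chain. If the platform's users comply, the optimal PoA is exactly $1/\phi$ for arbitrary latencies, so congestion and learning together are no worse than either alone. If these users do not know their arrival time and must prefer the recommendations to every fixed path, the optimal PoA for affine latencies is exactly $4/\phi^2$. If instead the state can change at most $k$ times, the first value becomes exactly $\phi^{-(k+1)}$, and the second becomes $\Theta_{k,d}(\phi^{-(k+d+1)})$ for polynomial latencies of degree $d\ge1$. For affine latencies, both exponents extend to every single-commodity network.

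We also find the exact PoA for any number of independent two-state paths without congestion. With arbitrary congestion, $N$ such paths can force a PoA of $\phi^{-(N-1)}$. Finally, we show that the bound previously claimed for multi-source users fails in the model for which it was stated.

## I. Introduction

In a crowdsourced road network, each trip delays other users and also tells the platform something about the road. Selfish users ignore both effects. A platform can counter this without payments by hiding what it knows and issuing recommendations [2]–[5]. Such mechanisms rely on the platform's control of its users' information, which is lost when drivers consult other applications.

Li and Duan [1] raise this issue for human-in-the-loop learning. In their Corollary 1, a fraction $\phi$ of the users are *single-source* and rely on the platform. The remaining *multi-source* users are fully informed and myopic. The corollary asserts a PoA of at most
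$$\max\Big\{\frac1{1-\delta/2},\ \frac1{1-(1-\phi)\delta}\Big\},\tag{1}$$
where $\delta$ is the discount factor between arrivals. Its proof evaluates two instances, and we show below that the assertion is false. The question behind it remains: how much of the traffic must a platform reach in order to regulate both congestion and learning?

Each effect has been studied alone. For known latencies on parallel paths, Roughgarden [6] shows that a leader who routes a fraction $\phi$ of the flow achieves the tight ratio $1/\phi$ by the Largest Latency First (LLF) strategy. For bandits without congestion, whose arms change only when pulled, Frazier et al. [7] and Han et al. [8] interleave myopic pulls with a slowed optimal policy. For one safe and one symmetric two-state path without congestion, Li, Courcoubetis and Duan [3] show that myopic routing has PoA $1/(1-\delta)$, and that hiding information from all users restores efficiency. Chakarov et al. [9] study which forms of exploration survive outside information, again without congestion.

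These techniques do not combine directly. LLF may leave unsampled the paths that the planner wants to learn about. A slowed policy may be overtaken by changes in the state. In addition, informed users erase the latency differences that would reward others for exploring, much as in the Grossman–Stiglitz paradox [10].

Our main contributions are as follows.

- *A bound on the value of a report.* In Section III, we prove that a report is worth at most $\delta$ times the cost of the trip that produced it. This holds for a constant state, for a two-state chain, and for independent two-state paths without congestion. The proof shows that in these cases old information can be reproduced later at no greater cost.
- *Exact PoA with compliant users.* In Section IV, we give a routing rule that interpolates between LLF and a scaled optimum. For arbitrary latencies, it achieves the optimal PoA $1/\phi$ in the cases above, and the optimal PoA $\phi^{-(k+1)}$ when the state changes at most $k$ times. For $N$ independent two-state paths with arbitrary congestion, we prove a lower bound of $\phi^{-(N-1)}$.
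- *Regulation by information alone.* In Section V, single-source users do not know their arrival time and may choose any fixed path instead. For polynomial latencies of degree $d\ge1$ and at most $k$ changes, the optimal PoA is $\Theta_{k,d}(\phi^{-(k+d+1)})$. For affine latencies and a constant or two-state environment, it is exactly $4/\phi^2$. For independent two-state paths without congestion, it is exactly the second term of (1).
- *General networks.* In Section VI, we obtain the same powers of $\phi$ on every single-commodity network with affine latencies.

Our upper bounds concern non-atomic traffic whose latency depends on the current load. They do not cover the multiplicative latency recursion of [1], for which Proposition 3 rules out any bound depending on $\phi$ alone.

## II. System Model

### A. Dynamic Congestion Model

At each time $t\ge0$, a unit mass of users travels over parallel paths $0,\dots,N$. A *flow* is a probability vector $x$ on the paths. The hidden state $S_t$ is a finite continuous-time Markov chain with generator $Q$ and initial law $b_0$. Routing does not affect it.

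Under load $u$ and state $s$, path $i$ has latency $\ell_i(u,s)\ge0$, which is continuous and nondecreasing in $u$. For a belief $b$, write
$$\ell_i(u,b)=\sum_s b_s\ell_i(u,s),\qquad c(x,b)=\sum_i x_i\ell_i(x_i,b).$$
Latencies have *degree $d$* if they are polynomials in $u$ of degree at most $d$ with nonnegative coefficients.

### B. Crowdsourcing Model for Learning

At the times of a Poisson process of rate $\lambda$, a uniformly chosen current user sends a report. A user on path $i$ reports $o$, from a finite set, with probability $p_{i,o}(S_t)$. Let $b_t$ be the posterior given all reports before $t$.

Costs are discounted at rate $r>0$, and we write
$$\langle X\rangle=\mathbb E\int_0^\infty e^{-rt}X_t\,dt,\qquad \delta=\frac{\lambda}{\lambda+r}.$$
The social cost is $C=\langle c(x_t,b_t)\rangle$. Its minimum, for a planner who routes all users, is $C^*$. We write $C^*_\mu$ for the same minimum when the report rate is $\mu\lambda$.

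**Definition 1 (Order).** An instance has *order $k$* if

- (O1) the chain can make at most $k$ jumps.

It also has order $0$ in each of the following cases, where the state may change infinitely often:

- (O2) the chain has two states;
- (O3) each path has its own independent chain with at most two states, its latency and reports depend only on that chain, and its latency does not depend on load.

Case (O1) allows any correlation between paths. Case (O2) includes a network with one risky path and any number of safe paths, all of them congestible.

### C. Users and Mechanisms

A *mechanism* recommends a vector $y_t\ge0$ of mass $\phi\in(0,1]$ to the single-source users. It may use past reports, the knowledge of which reports came from its own users, and private randomness.

The multi-source users know $b_t$ and $y_t$. Their flow $z_t$ has mass $1-\phi$ and uses only paths that minimize $\ell_i(x_{t,i},b_t)$, where $x_t=y_t+z_t$. We say that $y_t$ *induces* $x_t$. All our results hold for any fixed measurable rule that selects among induced flows.

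Omitting time indices, define
$$a=\frac1\phi\Big\langle\sum_i y_i\ell_i(x_i,b)\Big\rangle,\qquad P_j=\langle\ell_j(x_j,b)\rangle .$$
Thus $a$ is the cost per single-source user, and $P_j$ is the cost of always taking path $j$. Multi-source users take shortest paths, so
$$C\le a.\tag{2}$$

A single-source user sees only his recommendation and believes that his arrival time has density $re^{-rt}$. See [11] for arrival-time beliefs in incentivized exploration. We consider three requirements.

- *Compliant users* follow any mechanism.
- A mechanism is *voluntary* if $a\le P_j$ for every $j$. This is the coarse equilibrium condition of [12].
- A mechanism is *obedient* if $\langle y_i(\ell_i(x_i,b)-\ell_j(x_j,b))\rangle\le0$ for all $i,j$.

Every obedient mechanism is voluntary, and on two paths the notions coincide. The *optimal PoA* of a class of instances is the supremum, over its instances with $C^*>0$, of the infimum of $C/C^*$ over the permitted mechanisms.

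## III. POMDP Formulation and the Value of a Report

Let $U(b)$ be the planner's optimal cost from belief $b$, so that $C^*=U(b_0)$. Each policy's cost is linear in $b$ with bounded nonnegative coefficients. Hence $U$ extends to all nonnegative vectors as a homogeneous, concave, nondecreasing, Lipschitz function.

Write $\circ$ for the coordinatewise product. For a homogeneous function $G$, define
$$O_iG(b)=\sum_oG(b\circ p_{i,o}),\qquad O_f=\sum_if_iO_i,$$
$$TG(b)=\min_f\{c(f,b)/\lambda+O_fG(b)\},\qquad DG(b)=\int_0^\infty\lambda e^{-(\lambda+r)t}G(be^{Qt})\,dt,$$
where $f$ ranges over flows. Conditioning on the first report gives the Bellman equation $U=DTU$. The operator $DT$ is a $\delta$-contraction, and a measurable choice of minimizers is an optimal policy [13].

The *value of a report* from path $i$ is $v_i=U-O_iU$, which is nonnegative by concavity. Put
$$H(b)=\lambda(TU-U)(b)=\min_f\{c(f,b)-\lambda f\cdot v(b)\}.\tag{3}$$
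With $A=Q-rI$, the Bellman equation gives $U(be^{At})=e^{\lambda t}\int_t^\infty\lambda e^{-\lambda s}\,TU(be^{As})\,ds$. Therefore
$$\frac{d}{dt}U(be^{At})\Big|_{t=0+}=-H(b).\tag{4}$$

**Proposition 1.** *In an instance of order $0$, every flow $f$ and every belief $b$ (a product belief in case (O3)) satisfy*
$$\lambda f\cdot v(b)\le\delta\,c(f,b).$$
*In particular, $H(b)\ge0$.*

Appendix A contains the proof. In a two-state chain, the past state equals the present state with some probability $q$, and is otherwise independent of it. A past report can therefore be imitated by making a fresh trip with probability $q$ and inventing a report otherwise. The imitation costs no more than the original trip, so exploration can always be postponed.

When the state can pass through several stages, postponement may fail. We then tilt the belief toward the early stages. Fix $\mu\in(0,1]$. In case (O1), let $w_s=\mu^{-k(s)}$, where $k(s)\le k$ is the largest number of jumps possible from $s$. In cases (O2) and (O3), let $w\equiv1$. The *$\mu$-target* $f_t$ is a minimizer of (3) at $b_t\circ w$.

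**Proposition 2.** *Let the instance have order $k$, and let $f_t$ be the $\mu$-target. Suppose that reports from each path $i$ arrive with intensity at least $\lambda\theta_tf_{t,i}$, where $\theta_t\in[\mu,1]$. Here the intensities and $\theta_t$ depend only on past reports and private randomness. Then*
$$\langle\theta_t\,c(f_t,b_t)\rangle\le\mu^{-k}C^*.$$
*For $\mu=1$ and $w\equiv1$, this holds in every instance.*

Appendix B contains the proof. A planner with report rate $\mu\lambda$ can follow the $\mu$-target with $\theta_t=\mu$. Hence, in order $k$,
$$C^*_\mu\le\mu^{-(k+1)}C^*.\tag{5}$$
Now let $f_t$ be the optimal flow at $b_t$ for report rate $\mu\lambda$. Applying the last sentence of Proposition 2 at that rate shows that, in every instance,
$$x_t\ge\mu f_t\ \text{ for all }t\quad\Longrightarrow\quad\langle c(f_t,b_t)\rangle\le C^*_\mu.\tag{6}$$

## IV. PoA Analysis with Compliant Users

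The platform needs every path to carry a common fraction of its target flow. The next lemma achieves this at a proportional cost to the users it assigns. It allows some single-source users to have been placed already, which Section V will need.

**Lemma 1.** *Fix a belief $b$, a flow $f$, a number $\mu\in(0,\phi]$, and a vector $h\ge0$ of mass $\phi-\mu$. There are a vector $\hat y\ge0$ of mass $\mu$ and a number $\theta\in[\mu,1]$ such that every flow $x$ induced by $h+\hat y$ satisfies*
$$x\ge\theta f,\qquad\sum_i\hat y_i\,\ell_i(x_i,b)\le\theta\,c(f,b).$$

Appendix C gives an explicit measurable construction. It selects the slowest $m$ units of the target, scales them by $\theta=\mu/m$, and chooses $m$ so that the multi-source users fill the remaining paths. For $h=0$, the extremes $m=\phi$ and $m=1$ are the LLF and SCALE strategies of [6].

**Definition 2 (Scaled LLF).** Given $\mu$ and $h$, the mechanism recommends $h+\hat y_t$, where $\hat y_t$ comes from Lemma 1 applied to the posterior $b_t$ and the $\mu$-target $f_t$.

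In order $k$, Lemma 1 and Proposition 2 give
$$\Big\langle\sum_i\hat y_i\,\ell_i(x_i,b)\Big\rangle\le\mu^{-k}C^*.\tag{7}$$
For $k=0$, this says that a group of any positive size can do all the exploring while paying, in total, at most the social optimum.

**Theorem 1.** *With compliant users and arbitrary latencies, the optimal PoA over instances of order $k$ is exactly*
$$\phi^{-(k+1)}.$$
*Scaled LLF with $\mu=\phi$ and $h=0$ satisfies $a\le\phi^{-(k+1)}C^*$, and the lower bound holds on two paths. Moreover, every instance, of any kind, admits a mechanism with $C\le C^*_\phi/\phi$.*

Appendix D contains the proof. Congestion alone can force the ratio $1/\phi$ [6], and learning alone can force it too. One might expect their combination to cost $1/\phi^2$. For order $0$ it does not, because the paths that informed users avoid are the slow ones. Sending single-source users there both relieves congestion and supplies the missing reports.

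The loss from repeated changes also appears when paths are independent.

**Theorem 2.** *Let $\phi<1$ and $N\ge2$. Over networks with one safe path and $N$ independent two-state paths with arbitrary latencies, the optimal PoA is at least $\phi^{-(N-1)}$, even with compliant users.*

Appendix E contains the proof. The planner studies a reserve road while $N-1$ shortcuts are still working. A platform that learns more slowly is more likely to be unprepared when the last shortcut fails. These instances have order $N-1$, so Theorem 1 bounds their PoA by $\phi^{-N}$.

We next return to the atomic model of [1], with discount factor $\rho$ and latency recursion $\ell_i(t+1)=\alpha_i(t)\ell_i(t)+\Delta\ell\cdot\mathbf 1\{\text{path }i\text{ is used at }t\}$.

**Proposition 3.** *In the model of [1], suppose that one user arrives per slot and is multi-source with probability $1-\phi$. On two paths, the optimal PoA is at least $\phi+(1-\phi)/(1-\rho)$, even with compliant users.*

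Appendix F contains the proof. Expression (1) never exceeds $\max\{2,1/\phi\}$. Hence Corollary 1 of [1] fails for every $\phi<1$ once $\rho$ is close enough to $1$.

## V. Regulation by Information Alone

Single-source users now follow the platform only if doing so benefits them. They must sometimes do better than the path they would otherwise take. Informed users tend to equalize latencies, so the platform has to keep that path loaded with some of its own users. We call this flow *ballast*.

Meigs et al. [4] similarly limit the use of a good road to protect an experimenter's reward, and [5] divides users into two groups with different roles. Our task is to bound the resulting cost when informed users react.

**Definition 3 (Ballast mechanism).** For a flow $\sigma$, let $\mathcal M_\sigma$ be Scaled LLF with $\mu=\phi/2$ and $h=\mu\sigma$. Let $\mathcal M_0$ be Scaled LLF with $\mu=\phi$ and $h=0$. A *ballast mechanism* privately draws one of finitely many such mechanisms at time $0$ and follows it.

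**Theorem 3.** *Let $d\ge1$. In every instance of order $k$ with latencies of degree $d$, either full disclosure or some ballast mechanism is voluntary and satisfies*
$$C\le(2/\phi)^{k+d+1}\,C^*.$$
*Conversely, the optimal PoA of voluntary mechanisms over these instances is at least $\phi^{-(k+d+1)}/(2^k(k+1)!)$, already on two paths. For order $0$ and affine latencies, it is exactly*
$$4/\phi^2.$$

Appendix G contains the proof. On two paths, all these statements hold for obedient mechanisms. In particular, $4/\phi^2$ is the exact PoA of obedient recommendation with one safe path and one two-state risky path under affine congestion.

To see the origin of this value, let the safe path's latency equal its load, and let the risky path be free. If $u$ single-source users stay on the safe path, the others gain $u(\phi-u)\le\phi^2/4$ in total. Exploration that costs more than this cannot be rewarded, although it may save society a cost of $1$.

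Without congestion, no ballast is needed and full obedience costs nothing beyond compliance in the worst case.

**Theorem 4.** *For each $\delta\in(0,1)$, the optimal PoA of obedient mechanisms over instances of type (O3) is exactly*
$$\frac1{1-(1-\phi)\delta}.$$
*The lower bound also holds for compliant users.*

Appendix H contains the proof. Thus the second term of (1) is correct for uncongested paths, with any number of paths, any switching rates and any report noise.

## VI. Extension to General Networks

Consider any network with one origin and one destination, including the linear path graphs of [1]. A path's latency is the sum of its edge latencies, each of which depends on the edge's load and on the state. Reports from a path may depend on the state arbitrarily. For arbitrary latencies, partial control gives no network-independent bound even without learning [14], so we assume affine latencies.

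**Theorem 5.** *On every such network with affine latencies and order $k$ in the sense of (O1) or (O2), there is a mechanism for compliant users with $C\le\frac43\phi^{-(k+1)}C^*$. There is also a voluntary mechanism with $C\le2(2/\phi)^{k+2}C^*$. Neither power of $\phi$ can be improved.*

Appendix I contains the proof, which replaces Lemma 1 by the SCALE strategy.

## VII. Conclusion

For instances of order $k$, we determined how the cost of human-in-the-loop learning depends on the platform's share of the traffic. Learning and congestion together cost one factor $1/\phi$ when users comply, and each possible change of the state costs one more. Relying on voluntary participation costs a further factor of order $\phi^{-d}$ for latencies of degree $d$.

Two cases remain open. For several congested paths that each switch infinitely often, we have the lower bound of Theorem 2 but an upper bound only against $C^*_\phi$. For more than two congested paths, we do not know whether Theorem 3 holds for obedient mechanisms. Our mechanisms also take the planner's optimal policy as given, and we make no claim about computing it.

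## Appendix A: Proof of Proposition 1

The first two steps form a garbling argument in the sense of Blackwell [15]. Fix $t\ge0$ and a belief $b$, and put $\Pi=e^{Qt}$ and $b'=b\Pi$.

**Step 1: decomposing the past.** Suppose that $Q=0$ or that the chain has two states. We claim that there are $q\in[0,1]$ and $\xi\ge0$ such that, for all $p\ge0$,
$$b=qb'+\xi,\qquad(b\circ p)\Pi=q\,b'\circ p+(\xi\cdot p)\,b'.\tag{8}$$
If $Q=0$, take $q=1$ and $\xi=0$. If there are two states and $b'$ is a point mass, take $q=0$ and $\xi=b$.

Otherwise, the backward matrix $W_{s's}=b_s\Pi_{ss'}/b'_{s'}$ is stochastic. Its determinant $q=1-W_{12}-W_{21}$ is nonnegative, because $\det\Pi=e^{t\operatorname{tr}Q}>0$. With $\xi=(W_{21},W_{12})$, we have $W_{s's}=q\mathbf 1\{s=s'\}+\xi_s$. This gives (8).

**Step 2: postponement.** Let $G$ be concave and homogeneous, and hence superadditive. We claim that every flow $f$ satisfies
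$$\frac{c(f,b)}\lambda+\sum_if_i\sum_oG\big((b\circ p_{i,o})\Pi\big)\ge\min\{G(b'),TG(b')\}.\tag{9}$$
By (8), $c(f,b)\ge q\,c(f,b')$. Since $\sum_o\xi\cdot p_{i,o}=1-q$, superadditivity gives
$$\sum_oG\big((b\circ p_{i,o})\Pi\big)\ge q\,O_iG(b')+(1-q)G(b').$$
The left side of (9) is therefore at least $q\,TG(b')+(1-q)G(b')$.

In case (O3), the left side of (9) is linear in $f$, so we may assume that $f$ uses a single path $i$. Apply (8) to the marginal of path $i$ and multiply by the evolved marginals of the other paths. The same calculation then proves (9) for product beliefs. These beliefs are preserved by reports and by the passage of time.

**Step 3: induction.** Let $U_0=0$ and $U_{n+1}=DTU_n$. These functions are concave and homogeneous, and they converge to $U$. Clearly $U_0\le TU_0$.

Suppose that $U_n\le TU_n$, and put $G=TU_n$. Monotonicity of $T$ gives $TG\ge G$, so the right side of (9) equals $G(be^{Qt})$. Integrate (9) against $\lambda e^{-(\lambda+r)t}dt$, which has mass $\delta$. This yields
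$$\delta\,c(f,b)/\lambda+O_fU_{n+1}(b)\ge U_{n+1}(b)\quad\text{for every }f.$$
In particular, $U_{n+1}\le TU_{n+1}$, so the induction continues. Letting $n\to\infty$ in the display proves the proposition. ∎

## Appendix B: Proof of Proposition 2

We bound the drift of $e^{-rt}U(b_t\circ w)$, omitting the common factor $e^{-rt}$. Write $\tilde b=b\circ w$.

**Reports.** Tilting commutes with the multiplication in Bayes' rule. If path $i$ reports with intensity $\nu_i\ge\lambda\theta f_i$, the jumps therefore contribute
$$-\sum_i\nu_iv_i(\tilde b)\le-\lambda\theta f\cdot v(\tilde b).$$

**Between reports.** The report intensities do not depend on the state, so $\dot b=bQ$. The contribution is the directional derivative of $U$ at $\tilde b$ along $(bA)\circ w$. We show that it is at most $-\theta H(\tilde b)$.

In cases (O2) and (O3), it equals $-H(b)$ by (4), and $H(b)\ge0$ by Proposition 1. If $\mu=1$ and $w\equiv1$, then $\theta=1$ and (4) suffices in any instance.

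In case (O1), $Q_{ss'}>0$ with $s\ne s'$ implies $w_{s'}\le\mu w_s\le\theta w_s$. Also, $A_{ss}\le\theta A_{ss}$ because $A_{ss}<0$. Hence, coordinatewise,
$$(bA)\circ w\le\theta\,\tilde bA.$$
Since $U$ is nondecreasing and Lipschitz, (4) gives the claimed bound.

**Conclusion.** The target $f$ attains the minimum in (3) at $\tilde b$. The total drift is thus at most $-\theta c(f,\tilde b)$, which is at most $-\theta c(f,b)$ because $w\ge1$. Dynkin's formula and $U\ge0$ give
$$\langle\theta\,c(f,b)\rangle\le U(b_0\circ w)\le\mu^{-k}U(b_0).\qquad∎$$

## Appendix C: Proof of Lemma 1

We suppress $b$. Put $L_i=\ell_i(f_i)$ and $f'=(f-h)^+$. The mass $|f'|$ lies in $[1-\phi+\mu,1]$.

**Construction.** Order the paths by nonincreasing $L_i$. For $m\in[\mu,|f'|]$, let $g^m$ consist of the first $m$ units of $f'$ in this order. Define
$$y^m=h+\frac\mu m\,g^m,\qquad L(m)=\min\{L_i:g_i^m>0\}.$$
Then $L(m)$ is a left-continuous step function.

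Let $\bar u_i(L)$ be the largest $u\in[0,1]$ with $\ell_i(u)\le L$, or $0$ if there is none. The room available below level $L$ is
$$R(m,L)=\sum_i\big(\bar u_i(L)-y_i^m\big)^+,$$
which is continuous in $m$.

At $m=\mu$, every path with $g_i^\mu<f'_i$ has $L_i\le L(\mu)$, and so offers room at least $f'_i-g_i^\mu$. Hence $R(\mu,L(\mu))\ge|f'|-\mu\ge1-\phi$. By left-continuity, there is a largest $m$ with $R(m,L(m))\ge1-\phi$. Fix this $m$, and set
$$g=g^m,\qquad y=y^m,\qquad\theta=\mu/m,\qquad\hat y=\theta g.$$
Let $x=y+z$ be any induced flow, and let $\Lambda=\min_i\ell_i(x_i)$.

**Cost.** If $\phi<1$, then $\Lambda\le L(m)$. Otherwise, $z_i>\bar u_i(L(m))-y_i$ on every path with positive room, and summing gives $1-\phi>R(m,L(m))$, a contradiction.

Consider a path with $g_i>0$. If $z_i>0$, its latency is $\Lambda\le L(m)\le L_i$. If $z_i=0$, its load is $y_i\le f_i$, so its latency is again at most $L_i$. Therefore
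$$\sum_i\hat y_i\ell_i(x_i)\le\theta\sum_ig_iL_i\le\theta\,c(f).$$

**Coverage.** If $g_i=f'_i$, then $x_i\ge h_i+\theta f'_i\ge\theta f_i$.

Suppose that $g_j<f'_j$. Then $m<|f'|$. Let $L'$ be the value of $L(\cdot)$ just to the right of $m$, so that $L_j\le L'$. Maximality of $m$ and continuity of $R$ give $R(m,L')\le1-\phi$.

Assume that $x_j<f_j$. Then $\Lambda\le\ell_j(x_j)\le L'$, so $z_i\le(\bar u_i(L')-y_i)^+$ for all $i$. This inequality is strict for $j$, because $x_j<f_j\le\bar u_j(L')$. Summing gives $1-\phi<R(m,L')$, a contradiction. Thus $x_j\ge f_j\ge\theta f_j$. ∎

## Appendix D: Proof of Theorem 1

**Upper bounds.** With $\mu=\phi$ and $h=0$, inequality (7) reads $\phi a\le\phi^{-k}C^*$. Now apply (2).

For an arbitrary instance, apply Lemma 1 with $\mu=\phi$ to the optimal flow $f_t$ for report rate $\phi\lambda$. Then $x_t\ge\phi f_t$, and (6) gives $\phi a\le\langle c(f_t,b_t)\rangle\le C^*_\phi$.

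**Lower bound.** The state is $(j,\omega)$. The bit $\omega\in\{0,1\}$ is uniform and constant. The counter $j$ starts at $0$ and increases at rate $\varepsilon$ until it reaches $k$. For a small $\gamma>0$, path $i\in\{0,1\}$ has latency
$$2\big(\mathbf 1\{j=k\}+i\gamma\big)\mathbf 1\{\omega\ne i\}.$$
Reports from path 1 reveal only $\omega$, and reports from path 0 reveal nothing.

Let $F(t)=\Pr(j_t=k)$. Until $\omega$ is revealed, the expected latencies are $F(t)$ and $F(t)+\gamma$. Multi-source users therefore avoid path 1, and $\omega$ is revealed at rate at most $\phi\lambda$. Every mechanism has
$$C\ge\int_0^\infty e^{-(r+\phi\lambda)t}F(t)\,dt=\frac1{r+\phi\lambda}\Big(\frac{\varepsilon}{\varepsilon+r+\phi\lambda}\Big)^k.$$
The planner can use path 1 until the first report and path $\omega$ afterwards. Hence
$$C^*\le\frac1{r+\lambda}\Big[\Big(\frac{\varepsilon}{\varepsilon+r+\lambda}\Big)^k+\gamma\Big].$$
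Letting $\gamma\to0$, then $\varepsilon\to0$, and then $r\to0$ gives the ratio $\phi^{-(k+1)}$. ∎

## Appendix E: Proof of Theorem 2

Put $k=N-1$. Fix $0<u<\min\{1-\phi,1/3\}$, and set $M=k/u$ and $m=1-2u$. The network has the following paths.

- The safe path has latency $1$.
- Each of $k$ *shortcuts* starts good and turns permanently bad at rate $\varepsilon$. Its latency at load $x$ is $0$ when good and $M(x-u/k)^+$ when bad. Its reports reveal its state.
- The *reserve* has a constant state, which is bad with probability $\eta$. Its latency is $\gamma>0$ when good and $\gamma+(M/\eta)(x-m)^+$ when bad. A report reveals this state with probability $1/\lambda$ and is otherwise blank.

Let $Z$ be the last failure time of a shortcut, and let $\tau$ be the time at which the reserve is revealed. The intensity of $\tau$ equals the reserve's load. Below, $o(1)$ refers to $\lambda\to\infty$ and is uniform over mechanisms.

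**Cost of a mechanism.** At almost every time, each shortcut is bad with positive posterior probability. Each shortcut then carries at least $u/k$. Otherwise the minimum latency would be zero, whereas paths of zero latency carry at most $u<1-\phi$ in total.

Put $\Delta=\gamma/(2\varepsilon M)$. Call $t\ge\Delta$ *stale* if some shortcut sent no report during $(t-\Delta,t)$. Conditional on the failure times, this has probability at most $ke^{-\lambda\Delta u/k}$.

At almost every non-stale time $t<Z$, some shortcut was known to be good within the last $\Delta$ time units. Its expected latency is at most $\varepsilon\Delta M<\gamma$, so multi-source users avoid the reserve. The intensity of $\tau$ is thus at most $\phi$ at these times, and at most $1$ always. For $t\ge Z$,
$$\Pr(\tau>t\mid Z)\ge e^{-\phi Z-(t-Z)}-tke^{-\lambda\Delta u/k}.$$

When $Z<t<\tau$, at least $u$ units of flow either use the safe path or exceed the thresholds $u/k$ and $m$. Each such unit contributes at least $1$ to the expected cost, because $Mu/k=1$ and $Mm\ge1$. Consequently,
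$$C\ge\frac u{1+r}\,\mathbb E e^{-(\phi+r)Z}-o(1).$$

**Cost of the planner.** Until $\tau$, send $m$ to the reserve and $u/k$ to each shortcut. Send the remaining $u$ to a shortcut not yet reported bad, or to the safe path if there is none. After $\tau$, send everyone to the reserve if it is good and to the safe path otherwise.

Failures are detected in expected time $o(1)$, and $\tau$ is exponential with rate $m$ and independent of $Z$. Thus
$$C^*\le\frac{\gamma+\eta}r+\frac u{m+r}\,\mathbb E e^{-(m+r)Z}+o(1).$$

Let $\lambda\to\infty$, then $\gamma,\eta\to0$, and then $u\to0$. The ratio of the two bounds tends to
$$\frac{\mathbb Ee^{-(\phi+r)Z}}{\mathbb Ee^{-(1+r)Z}}=\prod_{j=1}^k\frac{j\varepsilon+1+r}{j\varepsilon+\phi+r}.$$
This tends to $\phi^{-k}$ as $\varepsilon,r\to0$. ∎

## Appendix F: Proof of Proposition 3

We use the notation of [1]. Take $0<\eta\le1-\rho$ and
$$\ell_0(0)=1,\quad\Delta\ell=1-\alpha,\quad\ell_1(0)=1+\eta,\quad\alpha_L=0,\quad\alpha_H=\eta^{-2}.$$
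Set $q_{HH}=q_{LH}=x_1(0)=\eta$, $p_H=1$ and $p_L=0$. The risky coefficients are then independent with mean $1/\eta$. Also, $\alpha^t\le\ell_0(t)\le1$ under every policy.

If the first user is multi-source, he takes path 0. Let $\tau\ge1$ be the first time path 1 is used. No report precedes $\tau$, so the expected discounted cost of that trip, given $\tau<\infty$, is at least
$$(\rho/\eta)^\tau\ge\frac{\rho^\tau}{1-\rho}\ge\sum_{t\ge\tau}(\rho\alpha)^t.$$
The total cost is therefore at least $1/(1-\rho\alpha)$, and this also holds if $\tau=\infty$. If the first user is single-source, the total cost is at least $1$.

The planner can use path 1 until a hazard is reported and path 0 afterwards. This costs at most $1+\eta+\sum_{t\ge1}\rho^t(\Delta\ell+t\eta)$. Letting $\eta\to0$ and $\alpha\to1$ proves the claim. ∎

## Appendix G: Proof of Theorem 3

### A. Upper Bound

Put $\mu=\phi/2$ and $B=\mu^{-(k+1)}C^*$. We seek a voluntary mechanism with $C\le\mu^{-d}B$. If $C^*=0$, then $\mathcal M_0$ has $a=0$ and suffices, so assume $B>0$.

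For a flow $\sigma$, write
$$P_\sigma=\sum_j\sigma_jP_j,\qquad K_\sigma=\Big\langle\sum_j\sigma_j\ell_j(\mu\sigma_j,S_t)\Big\rangle.$$
The quantity $K_\sigma$ does not depend on the mechanism.

**Step 1: full disclosure.** Recommend $\phi$ times a Wardrop flow for $b_t$. Every induced flow $x$ minimizes the convex potential $\sum_i\int_0^{x_i}\ell_i(u,b_t)\,du$ over flows that dominate the recommendation. These include the Wardrop flow, so $x$ is itself a Wardrop flow. The mechanism is therefore obedient. Let $C^{(m)}$ be its cost.

For a latency $\ell$ of degree $d$ and scalars $x,s\ge0$, we have
$$\ell(x)\Big(s-\frac d{d+1}x\Big)\le\frac{\mu^{-d}}{d+1}\,s\,\ell(\mu s).\tag{10}$$
This is immediate if the bracket is nonpositive. If $x\le\mu s$, it follows from $\mu^{-d}\ge2^d\ge d+1$. Otherwise, put $u=x/s$ and use
$$\ell(x)\le(u/\mu)^d\ell(\mu s),\qquad u^d\Big(1-\frac d{d+1}u\Big)\le\frac1{d+1}.$$

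A Wardrop flow satisfies $c(x,b)\le\sum_j\sigma_j\ell_j(x_j,b)$. Summing (10) over the paths gives $C^{(m)}\le\mu^{-d}K_\sigma$ for every $\sigma$. If $C^{(m)}\le\mu^{-d}B$, we are done. We may thus assume that $K_\sigma>B$ for every $\sigma$.

**Step 2: beating one alternative.** Under $\mathcal M_\sigma$, we have $x\ge\mu\sigma$, so $P_\sigma\ge K_\sigma>B$. By (7), the non-ballast single-source users pay at most $\mu B$, while the ballast pays $\mu P_\sigma$. Hence the per-user cost $a_\sigma$ of this mechanism satisfies $2a_\sigma\le B+P_\sigma$. It follows that
$$P_\sigma-a_\sigma>0,\qquad P_\sigma-a_\sigma\ge a_\sigma-B.$$

If $a_\sigma\le2B$, keep $\mathcal M_\sigma$. Otherwise, mix it with $\mathcal M_0$, whose per-user cost is $a_0\le B$. Give $\mathcal M_\sigma$ the weight $\zeta\in(0,1)$ for which $\zeta a_\sigma+(1-\zeta)a_0=2B$. The mixture satisfies
$$P_\sigma-a\ge\zeta(a_\sigma-B)-(1-\zeta)a_0=2B-\zeta B-2(1-\zeta)a_0\ge\zeta B>0.$$
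In either case, we obtain a lottery with $a\le2B$ and $\sum_j\sigma_j(P_j-a)>0$.

**Step 3: beating all alternatives.** We use minimax over deviations, as in [16]. Each lottery from Step 2 keeps its strict inequality on an open set of flows $\sigma$. By compactness, finitely many of these sets cover all flows.

Apply the minimax theorem to the finite matrix whose entries are $P_j-a$ for these lotteries. It gives a mixture with $P_j-a>0$ for every $j$. This ballast mechanism is voluntary, and it satisfies $C\le a\le2B\le\mu^{-d}B$.

### B. Lower Bound

Take $r=1$. Path 0 has latency $u^d$ at load $u$ and gives no information. The state is permanently good with probability $1-\eta$. Otherwise it is bad, and a counter $j$ moves from $0$ to $k$ at rate $1$.

Path 1 has latency $0$ in the good state. In a bad state, its latency is
$$\big(d+1+\Gamma\lambda^{k+1}\mathbf 1\{j=k\}\big)/\eta,$$
where $\Gamma>0$ is chosen below. Its reports reveal only whether the state is good.

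Let $F(t)=\Pr(j_t=k\mid\text{bad})$. This function is nondecreasing and satisfies $F(t)\ge e^{-t}t^k/k!$ and $\int_0^\infty e^{-\lambda t}F(t)\,dt\le\lambda^{-(k+1)}$. The planner can use path 1 until the first report, and keep using it only if the state is good. Hence
$$C^*\le\Gamma+(d+1)/\lambda+\eta.$$

Consider a voluntary mechanism. Let $\tau$ be the time of the first report from path 1, and put $\bar p=\mathbb Ee^{-\tau}$. Before $\tau$, path 1 has expected latency $d+1+\Gamma\lambda^{k+1}F(t)>1$, so $x_1=y_1\le\phi$. The cost rate is then at least $(1-y_1)^{d+1}+(d+1)y_1\ge1$. Thus $C\ge1-\bar p$.

The condition $a\le P_0$ reads $\langle y_1(\ell_1-\ell_0)\rangle\le0$. We bound its parts before and after $\tau$.

*Before $\tau$.* The function $\psi(t)=\lambda e^{-t}\mathbb E[y_1(t)\mathbf 1\{\tau\ge t\}]$ is at most $\phi\lambda$ and has integral $\bar p$. Since $F$ is nondecreasing, this part is at least
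$$\Gamma\lambda^k\int_0^\infty\psi F\,dt\ge\Gamma\phi\lambda^{k+1}\int_0^{\bar p/(\phi\lambda)}F\,dt\ge e^{-1/(\phi\lambda)}\frac{\Gamma\,\bar p^{\,k+1}}{(k+1)!\,\phi^k}.$$

*After $\tau$.* Path 1 offers a gain only in the good state, and only when $x_0>0$. All multi-source users are then on path 1, so $x_0=y_0$. The gain rate is at most
$$\bar g=\max_{0\le u\le\phi}(\phi-u)u^d=\frac{d^d\phi^{d+1}}{(d+1)^{d+1}}\le\frac{\phi^{d+1}}4.$$
This part is therefore at least $-\bar g\bar p$.

It follows that either $\bar p=0$ or
$$\Gamma\bar p^{\,k}\le e^{1/(\phi\lambda)}(k+1)!\,\phi^k\bar g.$$

Let $\lambda\to\infty$ and $\eta\to0$. For $k=0$, any $\Gamma>\bar g$ forces $\bar p=0$ for large $\lambda$. The optimal PoA is then at least $1/\bar g$. For $d=1$ this equals $4/\phi^2$ and matches the upper bound.

For $k\ge1$, take $\Gamma=2^k(k+1)!\,\phi^k\bar g$. Then $\bar p\le\frac12+o(1)$, so the optimal PoA is at least $1/(2\Gamma)$. This implies the stated bound. ∎

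## Appendix H: Proof of Theorem 4

**Cost.** The mechanism uses only the reports of its own users, which arrive at rate $\phi\lambda$. It routes these users by a policy $\pi$ that is optimal for that rate. There is no congestion, so $C\le a=C^*_\phi$.

To bound $C^*_\phi$, let a planner with report rate $\phi\lambda$ choose the minimizer $f$ of (3) at its current belief. By (4) and Proposition 1, the drift of $e^{-rt}U(b_t)$, without the factor $e^{-rt}$, is
$$-H-\phi\lambda f\cdot v=-c(f,b)+(1-\phi)\lambda f\cdot v\le-\big(1-(1-\phi)\delta\big)c(f,b).$$
Dynkin's formula gives $C^*_\phi\le C^*/(1-(1-\phi)\delta)$.

**Obedience.** Fix $i\ne j$, and let $f_t$ be the flow chosen by $\pi$. Define another policy $\pi'$ that privately simulates an independent copy of path $i$'s chain. It runs $\pi$ but diverts the flow intended for $i$ to path $j$. When a diverted user reports, it discards that report and gives $\pi$ a path-$i$ report drawn from the copy.

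Consider the history given to $\pi$, together with the copy and the other paths' chains. By independence, this triple has the same law as the history and the true chains under $\pi$. The cost of $\pi'$ minus the cost of $\pi$ is therefore $\langle f_i(\ell_j-\ell_i)\rangle$, evaluated under $\pi$. This difference is nonnegative because $\pi$ is optimal. Since $y=\phi f$, the mechanism is obedient.

**Lower bound.** Let the safe path have latency $1$. The risky path has a constant state, with latency $(1+\gamma)/\eta$ with probability $\eta$ and latency $0$ otherwise. Its reports reveal this state.

Multi-source users avoid the risky path until it is revealed, so $C\ge1/(r+\phi\lambda)$. The planner pays at most $(1+\gamma)/(r+\lambda)+\eta/r$. As $\gamma,\eta\to0$, the ratio tends to
$$\frac{r+\lambda}{r+\phi\lambda}=\frac1{1-(1-\phi)\delta}.\qquad∎$$

## Appendix I: Proof of Theorem 5

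For cases (O1) and (O2), Section III uses only that $c(f,b)$ is continuous in $f$, and linear and nonnegative in $b$. Thus (5) and (6) hold on any network, as does (2).

Write $\ell_j(x)$ for the expected latency of path $j$ under flow $x$. On an affine edge with loads $x_e$ and $f_e$, we have $f_e\ell_e(x_e)\le f_e\ell_e(f_e)+x_e\ell_e(x_e)/4$. Summing gives the standard inequality [17]
$$\sum_jf_j\ell_j(x)\le c(f,b)+\tfrac14c(x,b).\tag{11}$$

**Compliant users.** Let $\mathcal M_0$ recommend $\phi f_t$, where $f_t$ is the optimal flow at $b_t$ for report rate $\phi\lambda$. By (11), (6) and (2), its per-user cost satisfies $a_0\le C^*_\phi+a_0/4$. Then (5) gives $C\le a_0\le\frac43\phi^{-(k+1)}C^*$.

**Voluntary mechanism.** Put $\mu=\phi/2$ and $B=\mu^{-(k+1)}C^*$. If $B=0$, then $\mathcal M_0$ suffices, so assume $B>0$.

Step 1 of Appendix G applies edge by edge, with $K_\sigma$ defined as a sum over edges. Either full disclosure costs at most $2B/\mu$, or $K_\sigma>2B$ for every $\sigma$.

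In the latter case, let $\mathcal M_\sigma$ recommend $\mu(\sigma+f_t)$, where $f_t$ is optimal for report rate $\mu\lambda$. By (11), (6), (5) and (2),
$$2a_\sigma\le P_\sigma+B+a_\sigma/4.$$
Since $P_\sigma\ge K_\sigma>2B$, this gives
$$P_\sigma-a_\sigma>0,\qquad P_\sigma-a_\sigma\ge\tfrac34a_\sigma-B.$$

If $a_\sigma>4B$, mix $\mathcal M_\sigma$, with weight $\zeta$, and $\mathcal M_0$ so that $a=4B$. Since $a_0\le\frac43B$, the mixture has
$$P_\sigma-a\ge3B-\zeta B-\tfrac74(1-\zeta)a_0\ge\tfrac23B>0.$$
Step 3 of Appendix G now gives a voluntary mechanism with $C\le4B\le2B/\mu$.

Finally, the lower-bound instances of Appendices D and G, with $d=1$ in the latter, have affine latencies. They show that both exponents are optimal. ∎
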